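# Equivariant Multivariate Regression with Minimax Gaussian Bias Near Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct an affine equivariant estimator of location and scatter and study the multivariate regression obtained from it. At data in general position its breakdown value is at least the highest value of MCD regression. When carriers and responses are jointly Gaussian, with all parameters unknown, it has asymptotic efficiency one. At the same model we bound its asymptotic bias when a fraction $\varepsilon<1/2$ of the observations, selected without looking at the data, is replaced by arbitrary points. No estimator can have maximum bias below $b(\varepsilon)=\tan\{\pi\varepsilon/(2-2\varepsilon)\}$. Ours attains $b(\varepsilon)$ exactly for all $\varepsilon\in[\varepsilon_0,1/2)$, in every dimension and for every split into carriers and responses. Here $\varepsilon_0<1/2$ is an absolute constant that we do not compute. The maximum bias is below $2b(\varepsilon)$ for $\varepsilon\le1/4$, at most $(1.67+o(1))b(\varepsilon)$ as $\varepsilon\to0$, and always within an absolute factor of $b(\varepsilon)$. A second estimator, tuned to $\varepsilon$, has slope bias at most $b(\varepsilon)+2$ in spectral norm.

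Key words: Affine equivariance; Breakdown value; Maximum bias; Minimum covariance determinant; Multivariate regression.

## 1 Introduction

Consider carriers $x\in\mathbb R^p$ and responses $y\in\mathbb R^q$, with $p,q\ge1$, related by $y=\mathcal B^tx+\alpha+e$. The error $e$ has mean zero and covariance matrix $\Sigma_e$. Put $d=p+q$, $z=(x^t,y^t)^t$ and $u=(x^t,1)^t$. Any estimate $(\hat\mu,\hat\Sigma)$ of the location and scatter of $z$ gives a regression fit
$$\hat{\mathcal B}=\hat\Sigma_{xx}^{-1}\hat\Sigma_{xy},\qquad \hat\alpha=\hat\mu_y-\hat{\mathcal B}^t\hat\mu_x,\qquad \hat\Sigma_e=\hat\Sigma_{yy}-\hat{\mathcal B}^t\hat\Sigma_{xx}\hat{\mathcal B},\tag{1}$$
and we write $T_n=(\hat{\mathcal B}^t,\hat\alpha)^t$. One such estimate serves all splits of the variables into carriers and responses.

Rousseeuw, Van Aelst, Van Driessen and Agulló (2004) inserted the minimum covariance determinant (MCD) estimator in (1) and added reweighting steps. Their method is regression, $y$-affine and $x$-affine equivariant. By their Theorem 2 it has the breakdown value of the MCD, which is at most $\lfloor(n-d+1)/2\rfloor/n$. This says that the error stays finite, but not how large it can be. Their influence function does not bound the error either, since for the slope it is unbounded along good leverage points. Our aim is to replace finiteness by a bound that is as small as possible, while keeping the equivariance and the breakdown value.

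Let $\mathcal G$ be the set of nonsingular Gaussian distributions on $\mathbb R^d$, and let $T(P)$ be the coefficient matrix of $P\in\mathcal G$. We measure an error $\Delta=T_n-T(P)$ by the invariant norm
$$\|\Delta\|_P^2=E_P\,[\,u^t\Delta\,\Sigma_e^{-1}\Delta^tu\,],$$
where $\Sigma_e$ is the error covariance of $P$. Let $Z_n$ be a sample from $P$. For an index set $I$, let $Z_n'$ range over all datasets that agree with $Z_n$ outside $I$. The *maximum bias* $B(T,\varepsilon)$ is the infimum of all $c$ such that
$$\max_{|I|\le\varepsilon n}\Pr\Big(\sup_{Z_n'}\|T_n(Z_n')-T(P)\|_P>c\Big)\to0\quad\text{for every }P\in\mathcal G.$$
Thus the values of the outliers may depend on the data, but their positions $I$ may not. Limits are taken with $p$ and $q$ fixed, and $\Pr$ is outer probability where needed.

**Example 1.** This is the two-point argument of Huber (1964) and He and Simpson (1993). Put
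$$b(\varepsilon)=\tan\frac{\pi\varepsilon}{2(1-\varepsilon)}$$
and take $\varepsilon'<\varepsilon$. Under $P_\pm$ let $x$ and $e$ be independent and standard Gaussian, and let $y=\pm b(\varepsilon')(x_1,0,\dots,0)^t+e$. The densities satisfy
$$\int\max(f_+,f_-)=1+\frac2\pi\arctan b(\varepsilon')=\frac1{1-\varepsilon'}.$$
So $(1-\varepsilon')\max(f_+,f_-)$ is a probability density. A sample from it is a contaminated sample from $P_+$ and also one from $P_-$, in both cases with $|I|\le\varepsilon n$ with probability tending to one. The two norms coincide, and $T(P_+)$ and $T(P_-)$ are $2b(\varepsilon')$ apart. Letting $\varepsilon'\uparrow\varepsilon$ shows that every estimator has
$$B(T,\varepsilon)\ge b(\varepsilon).\tag{2}$$

For a single response, Martin, Yohai and Zamar (1989) minimized the maximum bias within two classes of M-estimators. He and Simpson (1993) showed that a minimum distance estimator is within a dimension-free factor of their lower bound. The equivariant projection estimator of Maronna and Yohai (1993) has about twice the bias (2) for small $\varepsilon$. For several responses, Agulló, Croux and Van Aelst (2008) and Kudraszow and Maronna (2011) obtained breakdown values and influence functions of further equivariant estimators. Gao (2020) proved that multivariate regression depth gives a bias of order $\varepsilon$ for small $\varepsilon$, with an unspecified constant. Adrover and Ruiz (2025) review and extend the bias theory of depth estimators. Near $\varepsilon=1/2$, Peng and Neykov (2026) found minimax rates for a Gaussian mean. We know of no earlier estimator that attains (2) at any $\varepsilon>0$ in general dimension when $\Sigma_{xx}$ and $\Sigma_e$ are unknown.

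Section 2 defines our estimator. Section 3 states its equivariance, breakdown value, maximum bias and efficiency. The main result is Theorem 3, which shows that (2) is attained on an interval $[\varepsilon_0,1/2)$ that does not depend on the dimensions, and which lowers the factor two for $\varepsilon\le1/4$. Section 4 gives an explicit additive bound for the slope, and Section 5 lists what remains open. The Appendix contains the proofs.

## 2 The estimator

The idea is to list all Gaussian distributions that could account for more than half of the data, and then to choose one fit that is close to all of them. Fix tolerances with $\delta_n\ge d/n$, $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. The level $\varepsilon$ is not an input.

### 2.1 Candidates

Let $\mathcal A$ be the class of sets $\{g_1>0\}\cap\{g_2>0\}$, where $g_1$ and $g_2$ are polynomials of degree at most two. Let $G_n$ be the empirical distribution. The *weight* of $P\in\mathcal G$ is
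$$w_n(P)=\inf_{A\in\mathcal A,\ P(A)>0}\ \frac{G_n(A)+\delta_n}{(1+3\delta_n)P(A)}\ <1.$$
We call $P$ a *candidate* if $w_n(P)\ge1/2+\delta_n$. Comparing distributions on such a class follows Yatracos (1985); see also Donoho and Liu (1988).

Any three Gaussian distributions, with densities $f_j$ and weights $w_j$, satisfy
$$\int\max(w_1f_1,w_2f_2,w_3f_3)\le1.\tag{3}$$
Indeed, after repetitions are removed, the sets $A_j$ on which $w_jf_j$ is strictly largest are disjoint, belong to $\mathcal A$, and cover almost all of $\mathbb R^d$. Hence the integral equals $\sum_jw_jP_j(A_j)\le\sum_j(G_n(A_j)+\delta_n)/(1+3\delta_n)\le1$.

### 2.2 Median fits

For $Q,P\in\mathcal G$ let
$$D(Q,P)=\sup\{P(A):A\text{ Borel},\ Q(A)\le1/2\}.$$
This is the power of the best test of $Q$ against $P$ at level one half. We call $Q\in\mathcal G$ a *median fit* if
$$w_n(P)\,D(Q,P)\le1/2\quad\text{for every candidate }P.$$
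The univariate median has the analogous property for the two half-lines that it bounds. Here we require it for all sets of $Q$-probability one half.

### 2.3 The center of the candidates

We also need a fit for the case that no median fit exists. Following Calvo and Oller (1990), represent $P=N(\mu,\Sigma)$ by
$$M_P=\begin{pmatrix}\Sigma+\mu\mu^t&\mu\\ \mu^t&1\end{pmatrix}.$$
For positive definite matrices put $\rho(M,M')=\frac12(\sum_i\log^2\lambda_i)^{1/2}$, where the $\lambda_i$ are the eigenvalues of $M^{-1}M'$. Define $\beta(\varepsilon)$ for $0\le\varepsilon<1/2$ by
$$\int_0^{\beta(\varepsilon)}\frac{dv}{(1+v^2)^{3/4}}=\frac{\kappa\,\varepsilon}{1-\varepsilon},\qquad\kappa=\int_0^\infty\frac{dv}{(1+v^2)^{3/4}}=2.622\ldots\tag{4}$$
For a candidate $P$ put $r_P=\operatorname{arsinh}\beta(1-w_n(P))$. Let $\hat M$ minimize
$$F(M)=\sup_{P\text{ candidate}}\{\rho^2(M,M_P)-r_P^2/2\}$$
over the positive definite matrices of size $d+1$. The minimizer exists and is unique (Lemma 3). The *center* is the $Q\in\mathcal G$ for which $M_Q$ is proportional to $\hat M$.

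### 2.4 Definition

The estimate $(\hat\mu,\hat\Sigma)$ is given by the first of the following rules that applies.

1. If there is no candidate, take the MCD based on subsets of size $\lfloor(n+d+1)/2\rfloor$.
2. If the empirical mean and covariance matrix define a median fit, take them.
3. If some median fit exists, take its mean and covariance matrix.
4. Take the mean and covariance matrix of the center.

Ties between MCD subsets are broken by their indices. The choice in rule 3 is made by any fixed rule, applied in the coordinates in which the first $d+1$ affinely independent observations form the standard simplex. From now on $T_n$ and $\hat\Sigma_e$ denote the result of inserting this estimate in (1).

## 3 Equivariance and robustness properties

The first two theorems show that the equivariance and breakdown value of MCD regression are retained.

**Theorem 1.** *The estimator $(\hat\mu,\hat\Sigma)$ is affine equivariant. At all datasets where $\hat\Sigma$ is nonsingular, $T_n$ is regression, $y$-affine and $x$-affine equivariant.*

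The breakdown value $\varepsilon_n^*(T_n,Z_n)$ is the least fraction $m/n$ such that replacing $m$ observations can make $T_n$ unbounded. Here the positions may depend on the data. A dataset is in general position if no hyperplane contains $d+1$ of its observations.

**Theorem 2.** *Let $Z_n$ consist of $n\ge d+1$ observations in general position. Then*
$$\varepsilon_n^*(T_n,Z_n)\ge\lfloor(n-d+1)/2\rfloor/n.$$
*Under any smaller fraction of replacements, the eigenvalues of $\hat\Sigma_e$ also stay bounded away from zero and infinity.*

Our main theorem says how large the error can be. Since $(\hat\mu,\hat\Sigma)$ does not depend on which variables are the responses, it holds for all splits at once.

**Theorem 3.** *There is an absolute constant $\varepsilon_0<1/2$ with the following property. Let $p,q\ge1$ and $0<\varepsilon<1/2$, and put*
$$\bar b(\varepsilon)=\min\{\beta(\varepsilon),\ b(\max(\varepsilon,\varepsilon_0))\}.$$
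*For every dataset and every candidate $P$ with $w_n(P)\ge1-\varepsilon$,*
$$\|T_n-T(P)\|_P\le\bar b(\varepsilon).\tag{5}$$
*Consequently the maximum bias at the Gaussian model satisfies $b(\varepsilon)\le B(T,\varepsilon)\le\bar b(\varepsilon)$. In particular:*

*(a) $B(T,\varepsilon)=b(\varepsilon)$ for $\varepsilon_0\le\varepsilon<1/2$, so at each of these levels $T_n$ has minimax bias among all estimators;*

*(b) $B(T,\varepsilon)<2b(\varepsilon)$ for $\varepsilon\le1/4$, and $\limsup_{\varepsilon\to0}B(T,\varepsilon)/b(\varepsilon)\le2\kappa/\pi<1.67$;*

*(c) $B(T,\varepsilon)\le Kb(\varepsilon)$ for all $\varepsilon<1/2$, where $K$ is an absolute constant.*

By (a), the best possible bias grows like $1/\{\pi(1-2\varepsilon)\}$ as $\varepsilon\to1/2$. The distributions in Example 1 share $\Sigma_{xx}$ and $\Sigma_e$, so in this range nothing is lost by not knowing these matrices. By (b), the contamination sensitivity $\limsup_{\varepsilon\to0}B(T,\varepsilon)/\varepsilon$ is at most $\kappa$ in all dimensions, whereas a factor two corresponds to $\pi$. Table 1 gives numerical values.

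| $\varepsilon$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 |
|---|---|---|---|---|---|
| lower bound $b(\varepsilon)$ | 0.083 | 0.176 | 0.285 | 0.414 | 0.577 |
| upper bound $\beta(\varepsilon)$ | 0.139 | 0.298 | 0.489 | 0.733 | 1.075 |
| ratio | 1.67 | 1.69 | 1.72 | 1.77 | 1.86 |

Table 1: Bounds on the maximum bias of $T_n$ at the Gaussian model, for all $p$ and $q$.

The reason for (a) is a dichotomy. If all candidates overlap substantially, the center is within an absolute distance of each of them. If two candidates are almost disjoint, then (3) forces every other candidate to be very close to one of the two, and a median fit exists. The same argument applies to location. For $\varepsilon$ beyond another absolute constant below $1/2$, the Mahalanobis bias of $\hat\mu$ is at most $\Phi^{-1}(1/(2-2\varepsilon))$, which is Huber's (1964) value for the univariate median.

Without outliers, the method reduces to least squares in large samples.

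**Theorem 4.** *For a sample from any $P\in\mathcal G$, the estimates $T_n$ and $\hat\Sigma_e$ equal the least squares estimates with probability tending to one. Their asymptotic efficiency at $P$ is therefore one.*

Obtaining full efficiency by checking the fit of the model is in the spirit of Gervini and Yohai (2002).

## 4 An explicit bound for the slope

Theorem 3 does not give the value of $K$. If we tune the estimator to a level $\gamma$ and use the spectral norm for the slope, we get an explicit bound of the right order at all levels.

Let $h(\Sigma,\Sigma')=\frac12\log(\lambda_{\max}/\lambda_{\min})$, computed from the eigenvalues of $\Sigma^{-1}\Sigma'$. Among the distributions of weight at least $1-\gamma$, select two whose covariance matrices $\Sigma_1,\Sigma_2$ maximize $h$, breaking ties as in rule 3. Insert their geometric mean
$$\hat\Sigma_\gamma=\Sigma_1^{1/2}(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})^{1/2}\Sigma_1^{1/2}$$
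in (1), and call the slope $\hat{\mathcal B}_\gamma$. If no distribution has weight at least $1-\gamma$, use the MCD.

**Theorem 5.** *Let $0<\gamma<1/2$. The matrix $\hat\Sigma_\gamma$ is affine equivariant. For every dataset and every $P\in\mathcal G$ with $w_n(P)\ge1-\gamma$, the parameters of $P$ satisfy*
$$\big\|\Sigma_{xx}^{1/2}(\hat{\mathcal B}_\gamma-\mathcal B)\Sigma_e^{-1/2}\big\|_{\rm op}\le b(\gamma)+2.$$

Take $\gamma=\varepsilon+3\delta_n$ and use (11) in the Appendix. Example 1 applies to this loss as well. So at the Gaussian model the minimax spectral bias of the slope lies between $b(\varepsilon)$ and $b(\varepsilon)+2$, for every $\varepsilon<1/2$.

## 5 Conclusions

A regression of the form (1) can combine the equivariance and breakdown value of MCD regression with full Gaussian efficiency and a dimension-free bias bound. At the Gaussian model this bound is the best possible for $\varepsilon\ge\varepsilon_0$, and is within a factor two of the best possible for $\varepsilon\le1/4$.

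The results have limits. The constant $\varepsilon_0$ produced by the proof is very close to $1/2$, and we do not know whether (2) can be attained for all $\varepsilon$ when the scatter is unknown. The bias bounds use the joint Gaussian model and outlier positions that do not depend on the data. Theorem 4 is a statement at the model, and is not claimed uniformly over shrinking neighborhoods. Finally, we have no fast algorithm, and in small samples the method may simply return the MCD.

## Appendix

We write $\tau(P,P')=\int(f-f')^+$ for the total variation distance, and call $1-\tau=\int\min(f,f')$ the *overlap*. We use three standard facts.

First, $\mathcal A$ is a Vapnik–Chervonenkis class. So for a sample from $P$ we have $\sup_{\mathcal A}|G_n-P|=O_P(n^{-1/2})$ (van der Vaart and Wellner 1996, Chapter 2.6).

Second, $\rho$ is the geodesic distance of the Riemannian metric $\frac14\operatorname{tr}\{(M^{-1}dM)^2\}$, and is invariant under $M\mapsto LML^t$ for nonsingular $L$. The space is complete, simply connected and nonpositively curved. Hence closed balls are compact and convex, and $\rho^2(\cdot,M')$ is strongly convex along geodesics, uniformly in $M'$. The exponential map does not decrease distances, and projection onto a closed convex set does not increase them (Bhatia 2007, Chapter 6; Bridson and Haefliger 1999, Chapter II.2).

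Third, a standard Gaussian variable $N$ satisfies
$$\Pr(|N|>c)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{c^2}{2\sin^2\psi}\Big)d\psi\qquad(c\ge0)\tag{6}$$
(Craig 1991). Replace $c$ by $c\chi_\nu$, with $\chi_\nu^2$ an independent chi-squared variable, and take expectations. The ratio $|N|/\chi_\nu$ has density proportional to $(1+v^2)^{-(\nu+1)/2}$. For $\nu=1$ and $\nu=1/2$ we obtain
$$\frac2\pi\int_0^{\pi/2}\Big(1+\frac{c^2}{\sin^2\psi}\Big)^{-1/2}d\psi=1-\frac2\pi\arctan c,\tag{7}$$
$$\frac2\pi\int_0^{\pi/2}\Big(1+\frac{\sinh^2r}{\sin^2\psi}\Big)^{-1/4}d\psi=1-\frac1\kappa\int_0^r\frac{dv}{\sqrt{\cosh v}}=:\Omega(r).\tag{8}$$
The function $\Omega$ is convex and decreases from 1 to 0. By (4), $\Omega(\operatorname{arsinh}\beta(\varepsilon))=2-1/(1-\varepsilon)$. This is also the value of (7) at $c=b(\varepsilon)$, so comparing the integrands gives $b\le\beta$.

**Proof of Theorem 1.** The classes $\mathcal A$ and $\mathcal G$ and the function $D$ are affine invariant. So weights are preserved, and candidates and median fits transform with the data. An affine map acts on $M_P$ by a congruence that preserves both $\rho$ and the last diagonal entry. Thus the center transforms with the data too. So do the MCD, the empirical moments and the coordinates used in rule 3. These coordinates exist whenever there is a candidate: for data in a hyperplane, complements of thin slabs show that all weights are below $1/2$.

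The three regression equivariances follow because $T(Q)^tu=E_Q(y\mid x)$, as in Lemma 1 of Rousseeuw et al. (2004). ∎

The proof of Theorem 2 uses three lemmas.

**Lemma 1.** *Let $P=N(\mu,\Sigma)$ and $Q=N(\mu',\Sigma')$ belong to $\mathcal G$. Then*

*(a) $D(Q,P)\ge\frac12+\frac1\pi\arctan\|T(Q)-T(P)\|_P$;*

*(b) $D(Q,P)\ge\Phi(|\Sigma^{-1/2}(\mu'-\mu)|)$;*

*(c) for $c<1$, the set $\{Q\in\mathcal G:D(Q,P)\le c\}$ is compact.*

**Proof.** (a) Assume $\Delta=T(P)-T(Q)\ne0$, and let
$$A=\{u^t\Delta\Sigma_e^{-1}(y-T(Q)^tu)>0\},\qquad W=u^t\Delta\Sigma_e^{-1}\Delta^tu.$$
Conditioning on $x$ gives $Q(A)=1/2$ and $P(A)=E_P\Phi(\sqrt W)$. Under $P$ we can write $W=\sum_i(c_i+s_iN_i)^2$ with independent standard Gaussian $N_i$. Since $e^{-v}\le(1+2v)^{-1/2}$ for $v\ge0$, we have for $a>0$
$$Ee^{-aW}=\prod_i\frac{\exp\{-ac_i^2/(1+2as_i^2)\}}{(1+2as_i^2)^{1/2}}\le\prod_i\{1+2a(s_i^2+c_i^2)\}^{-1/2}\le(1+2a\|\Delta\|_P^2)^{-1/2}.$$
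Now (6) and (7) give $2(1-P(A))\le1-\frac2\pi\arctan\|\Delta\|_P$.

(b) Use halfspaces whose boundary contains $\mu'$.

(c) The supremum defining $D$ is unchanged if we require $Q(A)<1/2$. So $D$ is lower semicontinuous in $Q$, and the set is closed. Take $P=N(0,I)$. By (b), $\mu'$ is bounded. For a unit vector $v$, the slab
$$|v^t(z-\mu')|<\Phi^{-1}(3/4)(v^t\Sigma'v)^{1/2}$$
has $Q$-probability $1/2$. Its $P$-probability therefore lies in $[1-c,c]$. This bounds $v^t\Sigma'v$ away from zero and infinity. ∎

The next inequality holds without any dependence on the dimension. Related bounds for nearby Gaussian distributions are given by Devroye, Mehrabian and Reddad (2018).

**Lemma 2.** *For $P_1,P_2\in\mathcal G$ and $a_1,a_2>0$,*
$$\int\min(a_1f_1,a_2f_2)\le\sqrt{a_1a_2}\ \Omega(\rho(M_{P_1},M_{P_2})).$$

**Proof.** We have $\min(a,a')=\sqrt{aa'}\,e^{-|\log(a/a')|/2}$, and $e^{-|l|/2}=\frac2\pi\int e^{i\xi l}(1+4\xi^2)^{-1}d\xi$. So the left side is at most
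$$\sqrt{a_1a_2}\ \frac2\pi\int_{-\infty}^\infty\frac{|H(\xi)|}{1+4\xi^2}\,d\xi,\qquad H(\xi)=\int f_1^{\zeta}f_2^{1-\zeta},\quad\zeta=\tfrac12+i\xi.\tag{9}$$
By invariance, assume $P_1=N(0,I)$ and $P_2=N(\nu,\operatorname{diag}(\sigma_j^2))$. Then $H=\prod_jH_j$. Dropping the index on $\nu_j$ and $\sigma_j$, and writing $\sigma=e^s$, we have
$$H_j=\sigma^\zeta V^{-1/2}\exp\Big(-\frac{\zeta(1-\zeta)\nu^2}{2V}\Big),\qquad V=\zeta\sigma^2+1-\zeta=\sigma(\cosh s+2i\xi\sinh s).$$
Put $k=1+4\xi^2$, $S=1+k\sinh^2s$ and $m=\nu^2/(4\sigma)$. Then $\zeta(1-\zeta)=k/4$ and $|V|^2=\sigma^2S$. Using $e^v\ge1+v+v^2/2$ for $v\ge0$, and $S\le k\cosh^2s$, we get
$$|H_j|^{-4}=S\exp\frac{2km\cosh s}{S}\ge S+2km\cosh s+km^2=1+k\sinh^2r_j,$$
where $r_j\ge0$ is defined by $\cosh r_j=\cosh s+m$.

The function $v\mapsto\log(1+k\sinh^2\sqrt v)$ vanishes at zero. Its derivative at $v=r^2$ is
$$\frac{\tanh r}{r}\cdot\frac{k\cosh^2r}{1+k\sinh^2r},$$
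which decreases because $k\ge1$. So the function is concave and hence subadditive. With $r^2=\sum_jr_j^2$ this gives $|H|^{-4}\ge1+k\sinh^2r$. Substituting $2\xi=\cot\psi$ and using (8), we bound (9) by $\sqrt{a_1a_2}\,\Omega(r)$.

It remains to show that $\rho(M_{P_1},M_{P_2})\le r$. On Gaussian distributions with diagonal covariance matrix,
$$\tfrac14\operatorname{tr}\{(M^{-1}dM)^2\}=\sum_j\frac{d\sigma_j^2+d\nu_j^2/2}{\sigma_j^2}.$$
This is immediate at $N(0,I)$ and follows elsewhere by invariance. The right side is the metric of a product of hyperbolic half-planes, and $r_j$ is the hyperbolic distance from $(0,1)$ to $(\nu_j/\sqrt2,\sigma_j)$. So the two matrices are joined by a path of length $r$. ∎

The following lemma is a weighted form of Jung's theorem; compare Lang and Schroeder (1997).

**Lemma 3.** *If there is a candidate, then $F$ has a unique minimizer $\hat M$. For each candidate $P$,*
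$$\rho(\hat M,M_P)\le r_P/\sqrt2\qquad\text{and}\qquad\rho(\hat M,M_P)\le\sup_{P'\text{ candidate}}\rho(M_{P'},M_P).$$

**Proof.** Take two candidates, with weights $w_j$, radii $r_j$ and distance $\rho_{12}$. By (3), $\int\min(w_1f_1,w_2f_2)\ge w_1+w_2-1>0$. Lemma 2 and convexity give
$$\Omega(\rho_{12})\ge\frac{w_1+w_2-1}{\sqrt{w_1w_2}}\ge2-\frac2{w_1+w_2}\ge\frac{\Omega(r_1)+\Omega(r_2)}2\ge\Omega\Big(\frac{r_1+r_2}2\Big),$$
where we used $\Omega(r_j)=2-1/w_j$. Hence $\rho_{12}^2\le(r_1^2+r_2^2)/2$. The radii are bounded, so $F$ is finite and continuous. It is also strongly convex, so it has a unique minimizer.

Now restrict the supremum in $F$ to finitely many candidates. Let $M$ be the corresponding minimizer and $F_0$ the minimum. Put $v_j=\exp_M^{-1}(M_{P_j})$ for the candidates that attain the maximum at $M$. By the first-order condition, zero is a convex combination of these vectors. So $\langle v_j,v_k\rangle\le0$ for some $j,k$, and then
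$$\frac{r_j^2+r_k^2}2\ge\rho_{jk}^2\ge|v_j-v_k|^2\ge|v_j|^2+|v_k|^2=2F_0+\frac{r_j^2+r_k^2}2.$$
Thus $F_0\le0$. So the compact balls with centers $M_P$ and radii $r_P/\sqrt2$ have the finite intersection property. They have a common point, and therefore $F(\hat M)\le0$.

Finally, projection onto a closed ball that contains all candidates does not increase $F$. By uniqueness, $\hat M$ lies in every such ball. ∎

**Proof of Theorem 2.** Replace $m<\lfloor(n-d+1)/2\rfloor$ observations. By (1), it suffices to show that $N(\hat\mu,\hat\Sigma)$ stays in a compact subset of $\mathcal G$. Under rule 1 this is the known breakdown value $\lfloor(n-d+1)/2\rfloor/n$ of the MCD location and scatter in general position (Hubert, Debruyne and Rousseeuw 2018).

Otherwise let $P$ be a candidate. If $A\in\mathcal A$ contains at most $d$ original observations, then $G_n(A)\le(m+d)/n\le(1+\delta_n)/2$. Hence $P(A)\le1/(1+2\delta_n)$.

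By general position, this applies to all open slabs of some fixed positive width. That bounds the smallest eigenvalue of the covariance matrix of $P$ from below. It also applies to the exterior of a fixed ball containing $Z_n$. That bounds the largest eigenvalue, and then the mean. So all candidates lie in a compact set that does not depend on the replacements.

Under rules 2 and 3 the fit $Q$ has $D(Q,P)\le1/(1+2\delta_n)$, and we apply Lemma 1(c) after standardizing $P$. Under rule 4 we apply Lemma 3 with $r_P\le\operatorname{arsinh}\beta(1/2-\delta_n)$. ∎

Four more lemmas lead to Theorem 3.

**Lemma 4.** *Let $P,Q\in\mathcal G$ and let $M$ be a positive multiple of $M_Q$. Then*
$$\|T(Q)-T(P)\|_P\le\sinh(\sqrt2\,\rho(M,M_P)).$$

**Proof.** Order the coordinates as $(u,y)$, so that $T(Q)=M_{uu}^{-1}M_{uy}$. Subtract $T(P)^tu$ from $y$, and transform $u$ and $y$ linearly so that $M_P=I$. The left side becomes the Frobenius norm of $\Delta=M_{uu}^{-1}M_{uy}$. Write the singular values of $\Delta$ as $\sinh s_j$.

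The map $R(u,y)=(u,2\Delta^tu-y)$ changes the sign of the residual, so $RMR^t=M$. Therefore
$$\rho(I,RR^t)\le\rho(I,M)+\rho(RMR^t,RR^t)=2\rho(I,M).$$
Apart from ones, the eigenvalues of $RR^t$ are $e^{\pm2s_j}$. Hence $\sum_js_j^2\le2\rho^2(I,M)$. The result follows since $\sinh^2\sqrt v$ is superadditive in $v$. ∎

**Lemma 5.** *Let $P_1\ne P_2$ be in $\mathcal G$, let $w_1,w_2>0$, and put $W=\int\max(w_1f_1,w_2f_2)$. There is a $Q\in\mathcal G$ with $w_iD(Q,P_i)\le W/2$ for $i=1,2$.*

**Proof.** For $0\le a\le1$ let $Q_a\in\mathcal G$ have density proportional to $f_1^{1-a}f_2^a$, as in Chernoff (1952). The function $\log(f_1/f_2)$ is a nonconstant polynomial, so its distribution is continuous. Let $A_a$ be the set on which it exceeds its median under $Q_a$.

By the Neyman–Pearson lemma, $D(Q_a,P_1)=P_1(A_a)$ and $D(Q_a,P_2)=P_2(A_a^c)$. Thus
$$w_1D(Q_a,P_1)+w_2D(Q_a,P_2)\le W.$$
The two sets $\{a:w_iD(Q_a,P_i)\le W/2\}$ are closed and cover $[0,1]$. Since $W\ge\max(w_1,w_2)$, the first contains 0 and the second contains 1. By connectedness they intersect. ∎

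**Lemma 6.** *There are absolute constants $C$ and $\omega_0>0$ such that the following holds for $P,P'\in\mathcal G$, with $\tau=\tau(P,P')$, and for all Borel sets $A$.*

*(a) If $\tau\le3/4$, then $\int_A(f-f')^+\le C\tau\sqrt{P(A)}$.*

*(b) If $P(A)\ge1/2$ and $P'(A^c)\le\omega_0$, then $\tau\le4\int_A(f-f')^+$.*

**Proof.** All implied constants are absolute.

(a) By Lemma 2, $\Omega(\rho(M_P,M_{P'}))\ge1-\tau\ge1/4$. By convexity of $\Omega$, it follows that $\rho(M_P,M_{P'})=O(\tau)$. Take $P=N(0,I)$ and $P'=N(\nu,\operatorname{diag}(\sigma_j^2))$. Then the eigenvalues of $M_{P'}$, and hence the $\sigma_j$, are bounded away from zero and infinity. Also $M_{P'}-I$ has Frobenius norm $O(\tau)$. So $\sum_j\{(\sigma_j-1)^2+\nu_j^2\}=O(\tau^2)$.

The function $l=\log(f/f')$ has
$$E_Pl=\sum_j\Big(\log\sigma_j+\frac{1+\nu_j^2}{2\sigma_j^2}-\frac12\Big),\qquad\operatorname{Var}_Pl=\sum_j\Big(\frac{(\sigma_j^{-2}-1)^2}2+\frac{\nu_j^2}{\sigma_j^4}\Big).$$
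Both are $O(\tau^2)$, so $E_Pl^2\le C^2\tau^2$. Now use $(f-f')^+\le f|l|$ and the Cauchy–Schwarz inequality.

(b) Put $J=\int_A(f-f')^+$. We may assume $J<1/4$. Then the overlap is at least $P(A)-J>1/4$, so (a) and its proof apply. For $L>0$,
$$P(A^c)\le e^LP'(A^c)+P(l>L)\le e^L\omega_0+C^2/L^2.$$
Choose $L$, and then $\omega_0$, so that this is at most $1/(4C^2)$. Applying (a) to $A^c$ gives $\tau\le J+\tau/2$. ∎

**Lemma 7.** *There is an absolute constant $\omega\in(0,1)$ such that a median fit exists whenever two candidates have overlap at most $\omega$.*

**Proof.** By Lemma 1(c) it suffices to treat a finite family of candidates containing the given two. Write $\tau_{jk}=\tau(P_j,P_k)$, and recall that $1/2<w_j<1$.

*Step 1.* Let $P_1,P_2$ be any two members with overlap $o\le\omega_0/2$. Put
$$s=1-\int\max(w_1f_1,w_2f_2),\qquad A=\{w_1f_1>w_2f_2\}.$$
By (3), $s\ge0$. Moreover,
$$s+(w_1+w_2-1)=\int\min(w_1f_1,w_2f_2)=w_1P_1(A^c)+w_2P_2(A)\le o.$$
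Hence $s\le o$ and $w_1,w_2\le1/2+o$. Also $P_1(A^c)\le2o$ and $P_2(A)\le2o$.

For any member $P_k$, (3) gives $\int\{w_kf_k-\max(w_1f_1,w_2f_2)\}^+\le s$. In particular,
$$w_k\int_A(f_k-f_1)^+\le s+(w_1-w_k)^+,$$
and the same holds with $A^c$ and the index 2. One of $A$ and $A^c$ has $P_k$-probability at least $1/2$. So by Lemma 6(b), there is an $i\in\{1,2\}$ with
$$\tau_{ki}\le8\{s+(w_i-w_k)^+\}\le16\,o.\tag{10}$$

*Step 2.* Take $\omega$ so small that
$$33\omega\le\omega_0/2,\qquad594\,\omega\le1/2,\qquad8C\sqrt{594\,\omega}\le1/2.$$
Apply Step 1 to the given pair. It divides the family into two groups, each within total variation distance $16\omega$ of one member of the pair. Members of different groups have overlap at most $33\omega$.

Now let $P_1$ and $P_2$ be members of largest weight in their respective groups, and apply Step 1 to them, with $o\le33\omega$. Since $16o<1-33\omega$, the distribution $P_i$ in (10) is in the same group as $P_k$. Therefore $w_k\le w_i$ and
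$$\tau_{ki}\le8\eta,\qquad\text{where }\eta=s+w_i-w_k.$$

*Step 3.* Lemma 5 gives a $Q$ with $w_iD(Q,P_i)\le(1-s)/2$ for $i=1,2$. Suppose that some set $E$ and some member $P_k$ have $Q(E)\le1/2$ and $w_kP_k(E)>1/2$. Let $i$ be as in Step 2.

Since $w_k\le1/2+o$, we have $P_k(E^c)\le2o$. By (10), $P_i(E^c)\le18o\le594\,\omega\le1/2$. Lemma 6(a) now gives
$$P_k(E)-P_i(E)\le\int_{E^c}(f_i-f_k)^+\le8C\eta\sqrt{594\,\omega}\le\eta/2.$$
It follows that
$$w_kP_k(E)\le w_iP_i(E)-(w_i-w_k)P_i(E)+\frac\eta2\le\frac{1-s}2-\frac{w_i-w_k}2+\frac\eta2=\frac12.$$
This is a contradiction, so $Q$ is a median fit for the finite family. ∎

**Proof of Theorem 3.** Let $r_0=\Omega^{-1}(\omega)$ and define $\varepsilon_0$ by $b(\varepsilon_0)=\sinh(\sqrt2\,r_0)$. Let $P$ be a candidate with $w_n(P)\ge1-\varepsilon$.

Under rules 2 and 3 the fit $Q$ has $D(Q,P)\le1/(2-2\varepsilon)$. By Lemma 1(a), the error is at most $b(\varepsilon)\le\bar b(\varepsilon)$.

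Under rule 4, Lemma 7 shows that any two candidates have overlap above $\omega$. By Lemma 2 their distance $\rho$ is at most $r_0$. Lemmas 3 and 4 then bound the error both by $\sinh r_P\le\beta(\varepsilon)$ and by $b(\varepsilon_0)$. This proves (5).

Next let $Z_n$ be a sample from $P$ and let $|I|\le\varepsilon n$. With probability tending to one, uniformly in $I$, the empirical distribution of the observations outside $I$ is within $\delta_n$ of $P$ on $\mathcal A$. On this event every $Z_n'$ has $G_n(A)+\delta_n\ge(1-\varepsilon)P(A)$ for all $A\in\mathcal A$, and so
$$w_n(P)\ge\frac{1-\varepsilon}{1+3\delta_n}\ge1-\varepsilon-3\delta_n.\tag{11}$$
Thus $P$ is a candidate for large $n$. Since $\bar b$ is continuous, (5) gives $B(T,\varepsilon)\le\bar b(\varepsilon)$. Together with (2) this proves (a).

By (4), $\beta(\varepsilon)/b(\varepsilon)\to2\kappa/\pi$ as $\varepsilon\to0$. This gives the limit in (b). It also shows that $\beta/b$ is bounded on $(0,\varepsilon_0]$, which gives (c).

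For the rest of (b), note that $b(1/4)=1/\sqrt3$. It suffices to show that
$$\varphi(c)=\int_0^{2c}(1+v^2)^{-3/4}dv-\frac{2\kappa}\pi\arctan c$$
is positive on $(0,1/\sqrt3\,]$. We have $\varphi(0)=0$, and $(1+c^2)\varphi'(c)=2(1+c^2)(1+4c^2)^{-3/4}-2\kappa/\pi$ is positive at zero and decreasing on $[0,1]$. So we need only check the right endpoint. Put $r=\operatorname{arsinh}(2/\sqrt3)=0.986\ldots$ Since $(\cosh v)^{-1/2}\ge1-v^2/4$,
$$\varphi(1/\sqrt3)\ge r-r^3/12-\kappa/3>0.90-0.88>0.$$

The remark on location follows in the same way. Use Lemma 1(b) under rules 2 and 3. Under rule 4, use the proof of Lemma 4 with $u=1$ and $y=z$, which bounds the Mahalanobis error by $b(\varepsilon_0)$. ∎

**Proof of Theorem 4.** Let $Q$ be the Gaussian distribution with the empirical mean and covariance matrix. By Pinsker's inequality, $\tau(Q,P)=O_P(n^{-1/2})$. So with probability tending to one, $P$ is a candidate and $\sup_{\mathcal A}|G_n-Q|\le\delta_n/2$.

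Let $P'\ne Q$ be any candidate. By the Neyman–Pearson lemma, $D(Q,P')$ is attained at a set $A\in\mathcal A$ with $Q(A)=1/2$. Hence
$$w_n(P')D(Q,P')\le\frac{G_n(A)+\delta_n}{1+3\delta_n}\le\frac12.$$
For $P'=Q$ the required bound is trivial. So $Q$ is a median fit and rule 2 applies. ∎

**Proof of Theorem 5.** The set $\{w_n\ge1-\gamma\}$ is closed, because $w_n$ is an infimum of continuous functions. It is $\rho$-bounded by (3) and Lemma 2. So a maximizing pair $P_1,P_2$ exists. The pseudometric $h$ is invariant under congruences, and the geometric mean commutes with them, which gives equivariance. Write $P_3=P$ and $h_{jk}=h(\Sigma_j,\Sigma_k)$.

Apply the reflection in the proof of Lemma 4 to covariance matrices, with $h$ in place of $\rho$. Since $h(I,RR^t)=2\max_js_j$, the spectral error is at most $\sinh h(\hat\Sigma_\gamma,\Sigma_3)$. The geometric mean is monotone in both arguments (Bhatia 2007, Chapter 4), so
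$$h(\hat\Sigma_\gamma,\Sigma_3)\le(h_{13}+h_{23})/2.$$

Next we relate $h$ to $\tau$. Let $P',Q\in\mathcal G$ have covariance matrices $I$ and $\operatorname{diag}(\lambda_j)$, with $\lambda_1$ largest and $\lambda_2$ smallest. Regress $z_1\sin\phi-z_2\cos\phi$ on $z_1\cos\phi+z_2\sin\phi$ and the other coordinates, where $\tan\phi=(\lambda_1/\lambda_2)^{1/2}$. The first slope is zero under $P'$ and $\sinh h$ under $Q$. So Lemma 1(a) gives $D(Q,P')\ge\frac12+\frac1\pi\arctan\sinh h$.

Apply this to the $Q$ that Lemma 5 gives for $P_j,P_k$ with unit weights, for which $W=1+\tau_{jk}$. The triangle inequality for $h$ yields
$$\theta_{jk}:=\arctan\sinh(h_{jk}/2)\le\pi\tau_{jk}/2.$$

Put $\vartheta=\arctan b(\gamma)$. By (3), $\int\max(f_1,f_2,f_3)\le1+2\vartheta/\pi$. This integral is at least $1+\tau_{12}$. By Bonferroni's inequality it is also at least $\tau_{12}+\tau_{13}+\tau_{23}$. Let $\theta\ge\theta'$ be the numbers $\theta_{13},\theta_{23}$ in decreasing order. Since $\theta\le\theta_{12}$, we get
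$$0\le\theta'\le\theta\le\vartheta,\qquad2\theta+\theta'\le\pi/2+\vartheta.$$
The error is at most
$$\sinh(\operatorname{arsinh}\tan\theta+\operatorname{arsinh}\tan\theta')=\frac{\sin\theta+\sin\theta'}{\cos\theta\cos\theta'}.$$

If $\vartheta\le\pi/4$, this is at most $2\sqrt2\tan\vartheta\le\tan\vartheta+2$. If $\vartheta>\pi/4$, the argument of $\sinh$ is convex and increasing in $(\theta,\theta')$, so the maximum is at one of two vertices.

At $(\vartheta,\pi/2-\vartheta)$ the value is $\sec\vartheta+\csc\vartheta\le\tan\vartheta+2\sqrt2-1$.

At $\theta=\theta'=\pi/6+\vartheta/3$ the value is $g(\vartheta)=2\sin\theta/\cos^2\theta$, which is convex in $\vartheta$. On the intervals $[45^\circ,55^\circ]$, $[55^\circ,65^\circ]$ and $[65^\circ,90^\circ]$, bound $\tan\vartheta$ from below by its tangent line at $50^\circ$, $60^\circ$ and $68^\circ$, respectively. On each interval, $g$ minus the line is largest at an endpoint. To three decimals, the six endpoint values are $1.848$, $1.978$; $1.998$, $1.997$; and $1.976$, $1.717$. Hence $g(\vartheta)\le\tan\vartheta+2$. ∎
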